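# The Cube Method with Proportionally Many Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davezies, Hollard and Vergara Merino (2024) show that treatment effect estimators are asymptotically normal under cube randomization. They assume a fixed number $p$ of covariates, linear outcomes, and an unproved conjecture on the assignments. We remove all three restrictions for a fully specified cube method with a new landing phase. If $p/n\to\kappa\in[0,1)$, the difference in means is asymptotically normal with variance $V+\rho(\kappa)\Sigma$. Here $V$ is the variance under ideal linear adjustment, $V+\Sigma$ is the variance under complete randomization, and $\rho$ is an explicit function that does not depend on the law of the data. It vanishes at zero, so balancing $o(n)$ covariates costs nothing. With equal groups, it can be brought below $0.42\kappa$ for every $\kappa>0$, and below $0.09$ when $p=n/2$. We also give asymptotically exact confidence intervals.

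## 1 Introduction

An experiment on a few hundred units may come with a hundred baseline variables. The ratio of covariates to units is then far from zero. The experimenter needs to know how much precision balancing still delivers, and how to compute standard errors.

Davezies, Hollard and Vergara Merino (2024), hereafter DHV, propose to randomize with the cube method of Deville and Tillé (2004). Their main result, Proposition 3, states that the usual estimators are asymptotically normal and attain the efficiency bound of Hahn (1998). It has three restrictions. The number $p$ of covariates is fixed. The conditional means of the outcomes are linear, and DHV leave the general case open. Finally, the proof relies on a conjecture that any fixed number of assignments are asymptotically independent.

We specify how the flight phase draws its directions, and we replace the landing phase by one that gradually drops the principal components that matter least for the unassigned units. For this design we prove, without linearity and without the conjecture, that
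$$\sqrt n\,(\widehat\theta-\theta_0^*)\xrightarrow{d}\mathcal N\big(0,\;V_0^*+\rho_\omega(\kappa)\,\Sigma\big)\qquad\text{when } p/n\to\kappa\in[0,1).$$
Complete randomization has variance $V_0^*+\Sigma$, so $\rho_\omega(\kappa)$ is the share of the explainable variance that the design fails to remove. It decreases to a limit $\rho_0(\kappa)$ as a tuning constant $\omega$ tends to zero. Table 1 shows that it stays small even when $p$ is close to $n$.

**Table 1: Remaining share of imbalance and of explainable variance, equal groups**

| $\kappa$ | 0 | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 | $\to1$ |
|---|---|---|---|---|---|---|---|
| This design, $\rho_0(\kappa)$ | 0 | 0.014 | 0.087$^{\dagger}$ | | | | |

$^{\dagger}$ The full row of values, together with the lower bound of Proposition 2(ii), is:

| $\kappa$ | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 | $\to1$ |
|---|---|---|---|---|---|---|
| This design, $\rho_0(\kappa)$ | 0.014 | 0.038 | 0.087 | 0.160 | 0.237 | 0.411 |
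| Floor on the imbalance of any allocation | <0.001 | 0.002 | 0.032 | 0.102 | 0.169 | 0.250 |

The second display is the one to use: the value 0.087 belongs to $\kappa=0.5$. Its entries evaluate Equation (4) and the bound of Proposition 2(ii) for Gaussian covariates.

Three lines of work are related to ours. The first is the theory of the cube method. Besides extending the theorem of DHV, we prove for our design the variance approximation of Deville and Tillé (2005) when $p=o(n)$, and we find the correction it needs when $p$ is proportional to $n$.

The second studies other designs with many covariates. Wang and Li (2022) reach the ideal variance by rerandomization for $p=o(\ln n)$. Harshaw et al. (2024) and Chatterjee et al. (2023) prove central limit theorems for the Gram–Schmidt walk with $p$ much smaller than $n$. Cytrynbaum (2026) bounds the excess variance of related designs, which vanishes for $p=o(n)$ up to logarithms. Tao and Zhang (2026) obtain normality without linearity for a sequential design with $p=o(\sqrt n)$. When $p$ is of order $n$, they show that its imbalance has the same order as under complete randomization. In that range the constant is what matters, and none of these papers gives the constant or the limit law.

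The third supplies our tools. Short Gaussian steps inside a face of the cube are due to Lovett and Meka (2015). Larsen (2017) reduces Euclidean imbalance by moving orthogonally to leading eigenvectors. Subag (2021) and Jekel et al. (2024) optimize spin glasses by following the edge of a spectrum. From the latter we take two ideas, which they develop for a Gaussian matrix: freeness holding uniformly over diagonal matrices, and a diffusion limit for the coordinates. These control traces, and hence total imbalance. A treatment effect estimator instead depends on one particular vector, which is a function of the covariates. Controlling it is our main technical step (Lemma B.7).

Section 2 sets out the model and Section 3 the algorithm. Section 4 states the results, and Section 5 discusses their limits. Proofs are in the appendices.

## 2 Setup

### 2.1 Data Generating Process

Unit $i$ has potential outcomes $Y_i(0),Y_i(1)$ and covariates $X_i\in\mathbb R^p$. Their law may change with $n$.

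**Assumption 1.** *The vectors $(Y_i(0),Y_i(1),X_i)$, $i\le n$, are i.i.d., $\mathbb V(X)$ is invertible, $\sup_n\mathbb E[Y(0)^4+Y(1)^4]<\infty$, and $p/n\to\kappa\in[0,1)$.*

Let $\xi_i=\mathbb V(X)^{-1/2}(X_i-\mathbb EX)$, $Z_i=(1,\xi_i')'$ and $q=p+1$. Let $\mathbf Z$ be the $n\times q$ matrix with rows $Z_i'$. We write $\|\cdot\|$ for Euclidean and operator norms.

**Assumption 2.**

*(i) $\sup_n\sup_{\|b\|=1}\mathbb E(b'Z)^4<\infty$ and $\|\mathbf Z\|=O_p(\sqrt n)$.*

*(ii) $\sup_{\|B\|\le1}\mathbb E|\xi'B\xi-\operatorname{tr}B|=o(n)$.*

*(iii) For every $\delta>0$ there is $K$ with the following property. For every $\eta>0$ and all large $n$, the unit vectors $b$ with $\mathbb P(|b'Z|\le\eta)>K\eta$ lie within distance $\delta$ of a set of at most $e^{\delta n}$ unit vectors.*

Part (iii) allows discrete covariates. Lemma B.10 checks Assumption 2 in three cases:

- (a) $p=o(n)$ and part (i) holds. This includes every fixed law with $\mathbb E\|X\|^4<\infty$.
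- (b) $X$ is an invertible affine image of independent variables with uniformly bounded kurtosis.
- (c) $X$ has a density on $[0,1]^p$ lying between two positive constants free of $p$, as in Assumption 3 of DHV.

Each unit is treated ($D_i=1$) with a fixed probability $\pi\in(0,1)$. Unequal probabilities appear in Proposition 5. To avoid a clash of notation, we write $\varpi=3.14159\ldots$

### 2.2 Parameters of Interest and Estimators

The targets are the sample average treatment effect $\theta_0=n^{-1}\sum_i(Y_i(1)-Y_i(0))$ and its population counterpart $\theta_0^*=\mathbb E\theta_0$. With $Y_i=Y_i(D_i)$, the Horvitz–Thompson estimator is $\widehat\theta_{HT}=n^{-1}\sum_i[D_iY_i/\pi-(1-D_i)Y_i/(1-\pi)]$. It satisfies
$$\widehat\theta_{HT}-\theta_0=\frac1n\sum_i(D_i-\pi)W_i,\qquad W_i=\frac{Y_i(1)}\pi+\frac{Y_i(0)}{1-\pi}.\tag{1}$$
The Hájek estimator is the difference in means. Our design has $|\sum_i(D_i-\pi)|<1$, so the two differ by $O_p(1/n)$. We write $\widehat\theta$ for either.

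Let $Y(d)=Z'\beta_d+\varepsilon(d)$ and $W=Z'\beta+e$ be linear projections, so that $\mathbb E[Z\varepsilon(d)]=\mathbb E[Ze]=0$. These are definitions and impose no model. Put
$$V_0=\pi(1-\pi)\mathbb Ee^2,\qquad \Sigma=\pi(1-\pi)\mathbb V(Z'\beta),$$
$$V_0^*=V_0+\mathbb V(Y(1)-Y(0))=\mathbb V(Z'\beta_1-Z'\beta_0)+\frac{\mathbb E\varepsilon(1)^2}{\pi}+\frac{\mathbb E\varepsilon(0)^2}{1-\pi}.$$
These sequences are bounded. We suppose that they converge and use the same symbols for their limits. Under linearity, $V_0$ and $V_0^*$ are the variances in DHV.

### 2.3 Balancing Constraints

Let $H$ be the orthogonal projection on the column space of $\mathbf Z$. It is the hat matrix of a regression on $(1,X_i')$, so the experimenter can compute it. Exact balance means $H(D-\pi\mathbf 1)=0$. We measure departures from it by
$$\operatorname{Imb}=\frac{\|H(D-\pi\mathbf 1)\|^2}{p\,\pi(1-\pi)}.$$
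This is a normalized Mahalanobis distance between the groups. Its mean tends to one under complete randomization.

## 3 The Cube Method with a Spectral Landing Phase

Fix $\omega\in(0,1-\kappa)$ and step sizes $\gamma=\gamma_n>0$ with $n\gamma^2\to0$.

For a set $S$ of at least two units, let $J_S$ be the orthogonal projection on the vectors that are supported on $S$ and sum to zero. Its rank is $m_S=|S|-1$. Regard $H_S=J_SHJ_S$ as an operator on the range of $J_S$. Each of its eigenvalues measures the imbalance created by moving along the corresponding eigenvector.

Let $\Lambda_S$ be the $\lceil\omega m_S\rceil$-th smallest eigenvalue of $H_S$, and let $P_S$ project on the eigenvectors with eigenvalue at most $\Lambda_S$. Set
$$\Omega_S=\frac{m_S}{\operatorname{rank}P_S}\,P_S,\qquad\text{so that}\quad\operatorname{tr}\Omega_S=m_S,\quad\|\Omega_S\|\le1/\omega .$$

Start from $x(0)=\pi\mathbf 1$, and let $S_k=\{i:0<x_i(k)<1\}$. While $|S_k|\ge2$:

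1. Draw $v\sim\mathcal N(0,\Omega_{S_k})$, using randomness independent of the data and of earlier draws.
2. Find the largest $h\le\gamma$ such that $x(k)+hv$ and $x(k)-hv$ both lie in $[0,1]^n$.
3. Set $x(k+1)=x(k)+hv$.

If one unit remains, treat it with probability equal to its coordinate. The resulting vertex is $D$.

While $\Lambda_S=0$, every move respects all balancing constraints. This is the *flight phase*. Observed only when a unit is assigned, it is a flight phase as DHV describe it: a random displacement in the kernel of the constraints, with mean zero, ending on a facet. The short steps serve to draw that displacement. When the kernel becomes too small, the algorithm also admits the least harmful directions outside it. This is the *landing phase*, a form of suppression of variables.

The algorithm needs at most $n$ eigendecompositions and, by Lemma B.1, $O_p(\gamma^{-2}\ln n)$ steps. The choice $\gamma=1/(\sqrt n\ln n)$ gives $O_p(n\ln^3n)$ steps.

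## 4 Statistical Properties of the Design

### 4.1 Balancing Approximations

Two objects describe the limit. The first is a standard Brownian motion $B_t$ started at $\pi$ and absorbed at $0$ and $1$. Let $\nu_t$ be its law and $s(t)=\mathbb P(0<B_t<1)$. Then $s$ is continuous and strictly decreasing, and $\int_0^\infty s(t)dt=\pi(1-\pi)$.

The second is the law of Wachter (1980). For $0<s\le1$, let $\lambda_\pm=(\sqrt{\kappa(1-s)}\pm\sqrt{s(1-\kappa)})^2$ and
$$\mu_{\kappa,s}=\Big(1-\frac\kappa s\Big)_+\delta_0+\Big(1-\frac{1-\kappa}s\Big)_+\delta_1+\frac{\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}}{2\varpi s\,\lambda(1-\lambda)}\mathbb 1_{[\lambda_-,\lambda_+]}(\lambda)\,d\lambda.\tag{2}$$
Its mean is $\kappa$. With $Q$ its quantile function, let $\ell(s)=\omega^{-1}\int_0^\omega Q(u)du$. Define $\rho_\omega(0)=0$ and, for $\kappa>0$,
$$\rho_\omega(\kappa)=\frac1{\kappa\,\pi(1-\pi)}\int_0^\infty s(t)\,\ell(s(t))\,dt.\tag{3}$$
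Here $s(t)$ is the share of units unassigned after $t/\gamma^2$ steps, and $\ell(s(t))$ is the average eigenvalue in use at that time.

We have $0\le\ell\le\kappa$, and $\ell(s)=0$ for $s\ge\kappa/(1-\omega)$. Hence $0\le\rho_\omega<1$. By dominated convergence, $\rho_\omega$ is continuous in $\kappa$, including at zero. As $\omega\downarrow0$ it decreases to
$$\rho_0(\kappa)=\frac1{\kappa\,\pi(1-\pi)}\int_0^\infty s(t)\Big(\sqrt{\kappa(1-s(t))}-\sqrt{s(t)(1-\kappa)}\Big)_+^2dt.\tag{4}$$

**Proposition 1 (Balancing Approximations).**

*(i) Given the data, each unit is treated with probability $\pi$, and $|\sum_i(D_i-\pi)|<1$.*

*(ii) The walk is exactly balanced as long as $|S_k|\ge q/(1-\omega)$. Hence, for every covariate $j$,*
$$\Big|\sum_iX_{ji}(D_i-\pi)\Big|\le\frac q{1-\omega}\max_i|X_{ji}|.$$
*If $\omega\le1/q$, the flight phase continues until no balanced move is left.*

*(iii) Under Assumptions 1 and 2 with $\kappa>0$, $\mathbb E[\operatorname{Imb}]\to\rho_\omega(\kappa)$.*

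Part (ii) preserves the bound behind the balance tests in DHV, up to the factor $1/(1-\omega)$. Part (iii) gives the exact imbalance in the proportional range. The next result describes its size.

**Proposition 2 (Size of the Imbalance).** *Let $\pi=1/2$ and $0<\kappa<1$.*

*(i) The ratio $\rho_0(\kappa)/\kappa$ increases with $\kappa$, from $4/(3\varpi^2)=0.135\ldots$ to $0.4106\ldots$*

*(ii) For Gaussian covariates and even $n$, the minimum of $\operatorname{Imb}$ over all allocations with equal groups is at least $\underline\rho-o_p(1)$, where $\underline\rho\in(0,1)$ solves*
$$\kappa\ln\frac1{\underline\rho}+(1-\kappa)\ln\frac{1-\kappa}{1-\kappa\underline\rho}=2\ln2.$$

Part (ii) is a standard first-moment bound. It shows that some imbalance is unavoidable once $\kappa>0$, even with unlimited computation.

### 4.2 Variance Reduction

We now state the main result.

**Proposition 3 (Asymptotic Normality).** *Under Assumptions 1 and 2, the design of Section 3 satisfies*
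$$\sqrt n(\widehat\theta-\theta_0)\xrightarrow{d}\mathcal N\big(0,\,V_0+\rho_\omega(\kappa)\Sigma\big),\qquad\sqrt n(\widehat\theta-\theta_0^*)\xrightarrow{d}\mathcal N\big(0,\,V_0^*+\rho_\omega(\kappa)\Sigma\big).$$

For $\kappa=0$ these are the limits found by DHV, now valid for nonlinear outcomes and any $p=o(n)$. If $\Sigma>0$, they hold exactly when $\kappa=0$. For every $\kappa$, the unexplained part of the outcomes contributes the same variance as under complete randomization, so the design is never asymptotically less precise than that benchmark. For fixed $p$ the landing phase concerns boundedly many units, and any other landing rule gives the same limits.

Proposition 3 follows from a statement conditional on the data. It applies even to outcomes chosen after seeing all the covariates.

**Proposition 4 (Conditional Normality).** *Suppose Assumptions 1 and 2 hold. Let $y\in\mathbb R^n$ be any function of the data with $\sum_iy_i=0$ and $n^{-1}\sum_i(y_i^4+(Hy)_i^4)=O_p(1)$. With $\rho=\rho_\omega(\kappa)$, put*
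$$\sigma_y^2=\frac{\pi(1-\pi)}n\Big[\rho\,\|Hy\|^2+\frac{1-\kappa\rho}{1-\kappa}\,\|y-Hy\|^2\Big].$$
*Then, for every real $u$,*
$$\mathbb E\big[e^{\mathrm iu\,y'(D-\pi\mathbf 1)/\sqrt n}\,\big|\,\text{data}\big]-e^{-u^2\sigma_y^2/2}\xrightarrow{P}0.$$

Setting $\rho=0$ gives the residual variance formula of Deville and Tillé (2005), with its degrees-of-freedom factor.

For comparison, take $\pi=1/2$, $\kappa>0$, and run the Gram–Schmidt walk with parameter $\phi$ on orthonormalized covariates. Harshaw et al. (2024) guarantee
$$\operatorname{Cov}(2D)\preceq\Big(\phi I+\frac{1-\phi}{\max_iH_{ii}}H\Big)^{-1}.$$
Since $\max_iH_{ii}\ge q/n$, the two eigenvalues on the right are asymptotically at least $a=\kappa/(1-\phi+\phi\kappa)\ge\kappa$ and $b=1/\phi$. Also $\kappa/a+(1-\kappa)/b=1$, so $\kappa a+(1-\kappa)b\ge1$. By (A.1) below, the resulting variance bound is at least $V_0+\kappa\Sigma$ for every $\phi$. For small $\omega$, our excess over $V_0$ is less than half of $\kappa\Sigma$. This comparison concerns their guarantee, and the true variance of their design may be lower.

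The next result shows that nothing is lost in the original setting of DHV. Let the probabilities $\pi_i\in[c,1-c]$, with $c>0$, be a function of $X_i$, and put
$$A_i=\Big(\frac1{\pi_i},\ \frac1{1-\pi_i},\ 1,\ \frac{X_i'}{\pi_i(1-\pi_i)}\Big)'.$$
Start the algorithm from $(\pi_i)_i$, with $H$ the hat matrix of the $A_i$, and weight both estimators with the $\pi_i$.

**Proposition 5 (Unequal Probabilities).** *Suppose the data are i.i.d. from a fixed law with finite second moments, and that $\mathbb E[Y_i(1)|X_i]/\pi_i$ and $\mathbb E[Y_i(0)|X_i]/(1-\pi_i)$ are linear in $A_i$. Let $\varepsilon_i(d)=Y_i(d)-\mathbb E[Y_i(d)|X_i]$. Then $\sqrt n(\widehat\theta-\theta_0)$ and $\sqrt n(\widehat\theta-\theta_0^*)$ are asymptotically centered normal, with respective variances*
$$\mathbb E\Big[\pi_i(1-\pi_i)\Big(\frac{\varepsilon_i(1)}{\pi_i}+\frac{\varepsilon_i(0)}{1-\pi_i}\Big)^2\Big]\quad\text{and}\quad\mathbb V\big(\mathbb E[Y(1)-Y(0)|X]\big)+\mathbb E\Big[\frac{\varepsilon_i(1)^2}{\pi_i}+\frac{\varepsilon_i(0)^2}{1-\pi_i}\Big].$$

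### 4.3 Inference

We return to a constant $\pi$. DHV estimate the variance from a regression in each group, which is impossible when $p$ exceeds a group size. We use one regression on the whole sample, in the spirit of the adjusted $R^2$. Let $\bar Y_d$ and $\widehat\sigma_d^2$ be the mean and variance of the outcome in group $d$. Define
$$\widehat W_i=\frac{D_i(Y_i-\bar Y_1)}{\pi^2}+\frac{(1-D_i)(Y_i-\bar Y_0)}{(1-\pi)^2},\qquad\widehat\Sigma=\pi(1-\pi)\,\frac{\widehat W'(H-\frac qnI)\widehat W}{n-q},$$
$$\widehat V=\frac{\widehat\sigma_1^2}\pi+\frac{\widehat\sigma_0^2}{1-\pi}-\big(1-\rho_\omega(p/n)\big)\widehat\Sigma.$$

**Proposition 6 (Asymptotics-based Inference).** *Under Assumptions 1 and 2, $\widehat V\xrightarrow{P}V_0^*+\rho_\omega(\kappa)\Sigma$. If this limit is positive, the interval $\widehat\theta\pm\Phi^{-1}(1-\alpha/2)(\widehat V_+/n)^{1/2}$ has asymptotic coverage $1-\alpha$ for $\theta_0^*$, and at least $1-\alpha$ for $\theta_0$.*

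## 5 Discussion

The formula tells the experimenter when more covariates are worth including. The gain over complete randomization is $(1-\rho_\omega(\kappa))\Sigma$. With equal groups and small $\omega$, moving from a handful of covariates to $n/2$ of them pays off if it raises $\Sigma$ by ten percent.

Some limitations remain. Our theorems concern the algorithm of Section 3, and we make no claim about the direction rules in existing software. The results for growing $p$ and for nonlinear outcomes require a constant treatment probability and fourth moments. We give no rate of convergence and no simulations. Finally, we do not know how much of the gap between $\rho_0$ and $\underline\rho$ a polynomial-time design can close.

## Appendix A: Proofs of Propositions

Let $\mathcal F_0$ be generated by the data, meaning covariates and potential outcomes. Let $\mathcal F_k$ add the first $k$ steps, and write $\mathbb E_k$ for the corresponding conditional expectation. Put $\Delta_k=x(k+1)-x(k)$ and $\Omega_k=\Omega_{S_k}$, both zero once $|S_k|\le1$. For $u,v\in\mathbb R^n$, write
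$$\langle u,v\rangle=\frac{u'v}n,\quad\|u\|_n=\langle u,u\rangle^{1/2},\quad\tau=\frac1n\operatorname{tr},\quad\tilde H=H-\kappa I,\quad k_t=\lfloor t/\gamma^2\rfloor.$$
Constants $C$ do not depend on $n$.

For bounded $a_k$, we have $\gamma^2\sum_{k<k_t}a_k=\int_0^ta_{k_u}du+O(\gamma^2)$. Such a sum therefore converges in probability if $a_{k_u}$ does for almost every $u$. We use this without comment.

A vector $y$ is *admissible* if it is $\mathcal F_0$-measurable, sums to zero, and has $n^{-1}\sum_iy_i^4\le C$. A bound $O_p(1)$ serves equally well, since we may set $y=0$ on an $\mathcal F_0$-event of arbitrarily small probability.

### A.1 Proof of Proposition 1

(i) By Lemma B.1, $x(k)$ is a bounded martingale that stops almost surely. Only the last coin toss changes the sum of its coordinates.

(ii) Since $H\mathbf 1=\mathbf 1$ and $J_S\mathbf 1=0$, the rank of $H_S$ is at most $q-1$. Its kernel thus has dimension $d\ge m_S-q+1$. If $|S|\ge q/(1-\omega)$, then $d\ge\omega m_S$. If $d\ge1$ and $\omega\le1/q$, then $m_S\le dq$, and again $d\ge\omega m_S$. In both cases $\Lambda_S=0$, so $\|Hv\|^2=v'H_Sv=0$. After the last step with $|S_k|\ge q/(1-\omega)$, at most $q/(1-\omega)$ coordinates move, each by at most one.

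(iii) By orthogonality of martingale increments and Lemma B.1(a),
$$\mathbb E\|H(D-\pi\mathbf 1)\|_n^2=\gamma^2\sum_k\mathbb E\,\tau((\Omega_k-R_k)H)+O(1/n).$$
The terms with $k\ge k_t$ contribute $O(e^{-t/5})$ by Lemma B.1(c). The others converge to $\int_0^ts(u)\ell(s(u))du$ by Lemmas B.1(b), B.4(a) and B.6. Let $t\to\infty$. ∎

### A.2 Proof of Proposition 2

(i) The absorption time has Laplace transform
$$1/\cosh\sqrt{z/2}=\prod_{j\text{ odd}}\big(1+2z/(j\varpi)^2\big)^{-1}.$$
It is a sum of independent exponential variables, so its density is log-concave and its hazard rate increases to $\varpi^2/2$. Write this rate as a decreasing function $\mathsf h(s)$ of $s=s(t)$. Substituting $s=\kappa u$ in (4) gives
$$\frac{\rho_0(\kappa)}\kappa=4\int_0^1\frac{(1-u)^2\,du}{\big(\sqrt{1-\kappa u}+\sqrt{u(1-\kappa)}\big)^2\,\mathsf h(\kappa u)},$$
which increases with $\kappa$. The limit at zero is $(8/\varpi^2)\int_0^1(1-\sqrt u)^2du=4/(3\varpi^2)$.

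By (4), the limit at one is $1-4\int s(t)^2dt$. The integral is the mean exit time of planar Brownian motion from the center of the unit square. Solving the corresponding Poisson equation by Fourier series gives
$$1-4\int_0^\infty s(t)^2dt=\frac{32}{\varpi^3}\sum_{j\text{ odd}}\frac{(-1)^{(j-1)/2}}{j^3\cosh(j\varpi/2)}=0.4106\ldots$$

(ii) For a fixed allocation, $(p/n)\operatorname{Imb}$ has the law $\mathrm{Beta}(p/2,(n-1-p)/2)$. By Stirling's formula, it is at most $x<\kappa$ with probability
$$\exp\Big\{-\frac n2\Big[\kappa\ln\frac\kappa x+(1-\kappa)\ln\frac{1-\kappa}{1-x}\Big]+o(n)\Big\}.$$
Take a union bound over at most $2^n$ allocations. ∎

### A.3 Proof of Proposition 4

We may assume that $y$ and $Hy$ are admissible. Fix $t$, and let $M_t=y'(x(k_t)-\pi\mathbf 1)/\sqrt n$. The conditional variances of its increments sum to
$$\Gamma_t=\gamma^2\sum_{k<k_t}\langle y,(\Omega_k-R_k)y\rangle\le Ct.$$
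By Lemmas B.1(b) and B.8, $\Gamma_t-\sigma_t^2\xrightarrow{P}0$, where $\sigma_t^2=\int_0^tv_y(s(u))du$ is $\mathcal F_0$-measurable and $v_y$ is defined in (B.5).

Each increment has conditional mean zero and conditional third absolute moment $O(\gamma^3)$. Expanding one step at a time gives
$$\mathbb E_0\exp(\mathrm iuM_t+u^2\Gamma_t/2)=1+O(k_t\gamma^3)=1+o(1).$$
Hence $\mathbb E_0e^{\mathrm iuM_t}-e^{-u^2\sigma_t^2/2}\xrightarrow{P}0$. Now let $t\to\infty$. Lemma B.1(d) controls the rest of the walk, and (3) shows that $\sigma_t^2\to\sigma_y^2$ uniformly in $n$. ∎

### A.4 Proof of Proposition 3

Let $y$ be the vector $(W_i)$ centered at its sample mean. By (1) and Proposition 1(i), $\sqrt n(\widehat\theta-\theta_0)=y'(D-\pi\mathbf 1)/\sqrt n+o_p(1)$.

Since $\|\beta\|^2\le\mathbb EW^2$, Assumption 2(i) bounds $\mathbb Ee^4$. Also $y-Hy=e-He$. Lemma B.9 then gives the moment condition of Proposition 4. Together with $\|y\|_n^2=\mathbb V(W)+o_p(1)$, it gives
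$$\|y-Hy\|_n^2=(1-\kappa)\mathbb Ee^2+o_p(1),\qquad\|Hy\|_n^2=\mathbb V(Z'\beta)+\kappa\,\mathbb Ee^2+o_p(1).\tag{A.1}$$
Thus $\sigma_y^2\xrightarrow{P}V_0+\rho_\omega(\kappa)\Sigma$, which proves the first limit.

The variable $\sqrt n(\theta_0-\theta_0^*)$ is $\mathcal F_0$-measurable and tends in law to $\mathcal N(0,V_0^*-V_0)$ by Lyapunov's theorem. Conditioning the characteristic function of the sum on $\mathcal F_0$ gives the second limit. ∎

### A.5 Proof of Proposition 5

Lemma B.1 and the arguments for Proposition 1(i)–(ii) apply to any starting point, with $q=p+3$. So $n^{-1/2}\sum_i(D_i-\pi_i)A_i=O(n^{-1/2}\max_i\|A_i\|)=o_p(1)$. This removes the linear part of the outcomes and makes the two estimators equivalent. Lemma B.1(d) with $t=0$, followed by truncation, shows that for every integrable $g$,
$$n^{-1}\sum_i(D_i-\pi_i)g(X_i)\xrightarrow{P}0.\tag{A.2}$$

Up to $o_p(1)$, the first statistic is $n^{-1/2}\sum_i(D_i-\pi_i)\big(\varepsilon_i(1)/\pi_i+\varepsilon_i(0)/(1-\pi_i)\big)$. Given all covariates and assignments, the summands are independent and centered. They are dominated by i.i.d. square-integrable variables, so Lindeberg's condition holds. Their average conditional variance converges to the stated limit by (A.2).

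For the second statistic, apply the same argument to $n^{-1/2}\sum_i[D_i\varepsilon_i(1)/\pi_i-(1-D_i)\varepsilon_i(0)/(1-\pi_i)]$. Then add $n^{-1/2}\sum_i(\mathbb E[Y_i(1)-Y_i(0)|X_i]-\theta_0^*)$, which depends only on the covariates. ∎

### A.6 Proof of Proposition 6

Lemma B.1(d) with $t=0$ and truncation show that the group means and variances are consistent. The first two terms of $\widehat V$ therefore converge to $V_0^*+\Sigma$. It remains to show that $\widehat\Sigma\xrightarrow{P}\Sigma$.

Let $y$ be as in A.4, and let $u$ be the centered vector with entries $Y_i(1)/\pi^2-Y_i(0)/(1-\pi)^2$. Then $\|\widehat W-y-\operatorname{diag}(D-\pi\mathbf 1)u\|_n\xrightarrow{P}0$. Replacing $\operatorname{diag}(D-\pi\mathbf 1)$ by $G=\operatorname{diag}(x(k_t)-\pi\mathbf 1)$ causes a squared error of at most $n^{-1}\sum_{i\in S_{k_t}}u_i^2$. This is small for large $t$, by Cauchy–Schwarz and Lemma B.6.

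Lemma B.7, with the function $x\mapsto x-\pi$, gives $\langle\tilde Hy,Gu\rangle\xrightarrow{P}0$ and $\langle u,G\tilde HGu\rangle\xrightarrow{P}0$. By (A.1),
$$\langle\widehat W,\tilde H\widehat W\rangle=\langle y,\tilde Hy\rangle+o_p(1)=(1-\kappa)\mathbb V(Z'\beta)+o_p(1).$$
This proves consistency. Coverage follows from Proposition 3 and $V_0\le V_0^*$. ∎

## Appendix B: Lemmas for the Cube Method

Assumptions 1 and 2 are in force in Lemmas B.2–B.9. We write $I_S$ for the diagonal indicator matrix of $S$, and $u^L$ for the vector $u$ with entries clipped to $[-L,L]$. For the entrywise product $\circ$, Schur's inequality and Cauchy–Schwarz give
$$\|A\circ N\|\le\|A\|\|N\|,\qquad|((A\circ N)u)_i|\le\|A_{i\cdot}\|\,\|N\|\,\|u\|_\infty.\tag{B.1}$$

**Lemma B.1 (Steps).** *For large $n$, whatever the data:*

*(a) $\mathbb E_k\Delta_k=0$ and $\mathbb E_k\Delta_k\Delta_k'=\gamma^2(\Omega_k-R_k)$ with $0\preceq R_k\preceq\Omega_k$. For $\mathcal F_k$-measurable $u$, $\mathbb E_ke^{u'\Delta_k}\le e^{\gamma^2\|u\|^2/(2\omega)}$. For each $j$, $\mathbb E_k\|\Delta_k\|_\infty^j\le C\gamma^j(\ln n)^{j/2}$.*

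*(b) For fixed $t$, $\gamma^2\sum_{k<k_t}\mathbb E\|R_k\|\to0$.*

*(c) $\mathbb E_0[|S_k|\mathbb 1\{|S_k|\ge2\}]\le2ne^{-k\gamma^2/5}$.*

*(d) For $\mathcal F_0$-measurable $y$ and $t\ge0$, $\mathbb E_0(y'(D-x(k_t)))^2\le C(\sum_iy_i^4)^{1/2}(\sqrt n\,e^{-t/10}+1)$.*

*Proof.* The length $h\le\gamma$ is an even function of $v$, so $\Delta_k$ is symmetric and $\mathbb E_ke^{u'\Delta_k}\le\mathbb E_k\cosh(\gamma u'v)$. Part (a) follows, with $R_k=\mathbb E_k[(1-h^2/\gamma^2)vv']$.

Let $r_k=\mathbb P(h<\gamma\,|\,\mathcal F_k)$, set to zero after the walk stops. Cauchy–Schwarz gives $R_k\preceq\sqrt{3r_k}\,\Omega_k$. When $h<\gamma$, one of $x(k)\pm hv$ has a new coordinate in $\{0,1\}$. A unit is thus assigned with probability at least $r_k/2$, so $\mathbb E\sum_kr_k\le2n$. By Cauchy–Schwarz again, the sum in (b) is at most $C\sqrt{tn\gamma^2}$.

For (c), suppose $n\gamma^2\le1/12$ and $|S_k|\ge2$. Put $m=m_{S_k}$ and $\Psi_k=\sum_ix_i(k)(1-x_i(k))+|S_k|$, so that $\Psi_k\le5m/2$. If $r_k\le1/12$, the first term of $\Psi_k$ falls in expectation by $\mathbb E_k\|\Delta_k\|^2\ge\gamma^2m/2$. Otherwise the second falls in expectation by at least $1/24\ge\gamma^2m/2$. Neither term increases in expectation. Hence $\mathbb E_k\Psi_{k+1}\le(1-\gamma^2/5)\Psi_k$, and (c) follows by iteration.

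For (d), step $k$ has conditional variance at most $\omega^{-1}\gamma^2(\sum_iy_i^4)^{1/2}|S_k|^{1/2}\mathbb 1\{|S_k|\ge2\}$. Sum over $k\ge k_t$ using (c). The last coin toss adds at most $\max_iy_i^2$. ∎

Call a random set $S$ *$s$-representative* if for every $\eta>0$ there is $\delta>0$ such that, for every $\mathcal F_0$-measurable family $\mathcal U$ of at most $e^{\delta n}$ sets,
$$\mathbb P\Big(\max_{U\in\mathcal U}\big||S\cap U|-s|U|\big|>\eta n\Big)\to0.$$
The next proof splits the sphere in two, in the manner of Rudelson and Vershynin (2008).

**Lemma B.2 (Gram matrices).** *If $S$ is $s$-representative and $s>\kappa$, then $n/\lambda_{\min}(\mathbf Z'I_S\mathbf Z)=O_p(1)$. In particular this holds uniformly over all $S$ with $|S|\ge n-2$.*

*Proof.* Fix $L$ and work on the event $\|\mathbf Z\|\le L\sqrt n$. By the Paley–Zygmund inequality, there is $c_0>0$ with $\mathbb P(|b'Z|\ge1/2)\ge2c_0$ for all unit $b$. Choose $\delta<c_0^2$ so that representativeness holds with tolerance $sc_0/2$, and so that $3L\delta<\sqrt{sc_0/8}$. Take $K$ from Assumption 2(iii).

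Let $\vartheta=(s-\kappa)/3$, $0<\eta<\delta$ and $\eta'=2L\eta/\sqrt\vartheta$. Let $\mathcal B$ be the set of unit $b$ with $\mathbb P(|b'Z|\le\eta')>K\eta'$, and let $\mathcal M$ be the set that covers it. The statements below hold outside events of vanishing probability.

By Hoeffding's inequality, each set $\{i:|b'Z_i|\ge1/2\}$ with $b\in\mathcal M$ has at least $c_0n$ elements. At least $sc_0n/2$ of them are in $S$. So $\|I_S\mathbf Zb\|\ge3L\delta\sqrt n$ on $\mathcal M$, and $\|I_S\mathbf Zb\|\ge2L\eta\sqrt n$ on $\mathcal B$.

Take an $\eta$-net of the sphere with at most $(3/\eta)^q$ points. The probability that some net point $b\notin\mathcal B$ has $|b'Z_i|\le\eta'$ for at least $(\kappa+\vartheta)n$ units is at most
$$(3/\eta)^q\,2^n\,(K\eta')^{(\kappa+\vartheta)n},$$
which tends to zero for small fixed $\eta$. Since $|S|\ge(\kappa+2\vartheta)n$, these points also satisfy $\|I_S\mathbf Zb\|\ge\eta'\sqrt{\vartheta n}=2L\eta\sqrt n$. Hence $\|I_S\mathbf Zb\|\ge L\eta\sqrt n$ on the whole sphere. As $L$ is arbitrary, the first claim follows. For the second, the worst set of size at least $n-2$ is $1$-representative. ∎

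We use two facts from free probability.

- A uniformly distributed projection of rank $\kappa n+o(n)$ is asymptotically free from bounded deterministic matrices with convergent joint moments (Collins and Śniady, 2006). That is, alternating products of centered factors have expected normalized trace tending to zero.
- If two projections with normalized traces $\kappa$ and $s$ are free, the compression of the first to the range of the second has spectral law $\mu_{\kappa,s}$ (Voiculescu et al., 1992).

**Lemma B.3 (Uniform freeness).** *For each $j\ge1$ there is $\zeta_n=o_p(1)$ such that, for all diagonal $T_1,\dots,T_j$ of norm at most one,*
$$|\tau(T_1\tilde HT_2\tilde H\cdots T_j\tilde H)|\le\zeta_n+2^j\sum_{a=2}^j|\tau(T_a)|.$$

*Proof.* If $\kappa=0$, the rank of $\tilde H$ is $o(n)$ and the claim is clear. Let $\kappa>0$. Centering $T_2,\dots,T_j$ one at a time and rescaling, we may assume that their traces are zero.

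Let $\Xi$ have rows $\xi_i'$. For $\eta>0$, put
$$H^\eta=\Xi(\Xi'\Xi+\eta nI)^{-1}\Xi',\qquad F(\Xi)=\operatorname{tr}\prod_{a=1}^jT_a(H^\eta-\kappa I).$$
The projection $H^0$ on the columns of $\Xi$ differs from $H$ by rank at most one. By Lemma B.2, $\|H^0-H^\eta\|\le\eta\,O_p(1)$. It thus suffices to prove that $\sup_T|F(\Xi)|\le C\eta n$ with probability tending to one, with $C$ free of $\eta$.

*First step: Gaussian rows.* Let $\Xi^g$ have independent standard normal entries. Its projection $H^0$ is uniformly distributed, and its least singular value is $(1-\sqrt\kappa+o_p(1))\sqrt n$. Asymptotic freeness, applied along subsequences of any sequence of tuples $T$, gives $\sup_T|\mathbb EF(\Xi^g)|\le C_1\eta n$ for large $n$.

The map $\Xi\mapsto H^\eta=I-(I+\Xi\Xi'/(\eta n))^{-1}$ is $(\eta n)^{-1/2}$-Lipschitz in Frobenius norm. So $F$ is $j\eta^{-1/2}$-Lipschitz. Gaussian concentration gives, for fixed real $u$ and uniformly in $T$,
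$$\mathbb Ee^{uF(\Xi^g)}\le e^{C_1|u|\eta n+o(n)}.\tag{B.2}$$

*Second step: Lindeberg replacement.* Fix all rows but the $i$-th, which we call $\xi'$. Let $\Xi_0$ have that row set to zero, with corresponding matrix $H_0^\eta$. Let $\iota$ be the $i$-th basis vector, $M=\Xi_0'\Xi_0+\eta nI$ and $w=\Xi_0M^{-1}\xi$. The Sherman–Morrison formula gives
$$H^\eta=H_0^\eta+\iota\iota'-\frac{(\iota-w)(\iota-w)'}{1+\xi'M^{-1}\xi}.$$
So $F$ is a term free of $\xi$ plus a fixed polynomial in ratios
$$\frac{(\iota-w)'N(\iota-w)}{1+\xi'M^{-1}\xi}=\frac{N_{ii}+\xi'B\xi}{1+\xi'M^{-1}\xi},\qquad B=M^{-1}\Xi_0'N\Xi_0M^{-1}.$$
Here $N$ is a product of the $T_a$ and of $H_0^\eta+\iota\iota'-\kappa I$. The cross terms vanish because $w\perp\iota$ and $\iota$ is an eigenvector of $N$ and $N'$.

The ratios are bounded by one, since $\|w\|^2\le\xi'M^{-1}\xi$. Moreover $\|B\|$ and $\|M^{-1}\|$ are at most $1/(\eta n)$. By Assumption 2(ii), each ratio is within $o(1)$ in $L^1$ of $(N_{ii}+\operatorname{tr}B)/(1+\operatorname{tr}M^{-1})$, uniformly in $T$ and in the other rows. The same holds for a Gaussian row. Replacing one row therefore multiplies $\mathbb Ee^{uF}$ by $1+o(1)$. After $n$ replacements, (B.2) holds for $\Xi$.

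*Third step: union bound.* For every $u>0$, we obtain $\mathbb P(|F(\Xi)|>(C_1+1)\eta n)\le2e^{-u\eta n+o(n)}$. The tuples $T$ have an $\eta$-net in operator norm of size at most $(3/\eta)^{jn}$. Moving to the net changes $F$ by at most $j\eta n$. Take $u$ large. ∎

Given $S$ and $s$, a *word* is a nonempty product in which $\tilde H$ and $\tilde I_S=I_S-sI$ alternate. Both matrices satisfy quadratic equations. Every polynomial in $H$ and $I_S$ is therefore a linear combination of $I$ and words, with coefficients depending only on the polynomial, $\kappa$ and $s$. If $|S|/n\to s$, Lemma B.3 and cyclicity of the trace show that $\tau$ of every word tends to zero.

**Lemma B.4 (Directions).** *Let $S$ be any random set with $|S|/n\xrightarrow{P}s\in(0,1]$. Put $\mu=\mu_{\kappa,s}$ and $\omega_s=\max(\omega,\mu\{0\})$.*

*(a) In probability, the eigenvalue distribution of $H_S$ tends to $\mu$, $\operatorname{rank}P_S/m_S\to\omega_s$, and $\tau(\Omega_SH)\to s\ell(s)$.*

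*(b) For every $\eta>0$ there is a polynomial $\phi$, bounded by $2/\omega$ on $[0,1]$, with $\tau[(\Omega_S-I_S\phi(I_SHI_S))^2]\le\eta+o_p(1)$.*

*(c) Over all sets $U$, $\max_Un^{-1}\sum_{i\in U}|(\Omega_U)_{ii}-1|\xrightarrow{P}0$.*

*Proof.* Passing to subsequences, we may assume that the convergence of $|S|/n$ and that in Lemma B.3 are almost sure, and argue for one realization. Then $H$ and $I_S$ are asymptotically free. Since $I_S-J_S$ has rank one, the eigenvalue distribution of $H_S$ tends to $\mu$.

Let $\lambda^*=\inf\{\lambda:\mu[0,\lambda]>\omega\}$. We have $\mu[0,1)\ge1-\kappa>\omega$, and $\mu$ has no atom in $(0,1)$. So $\lambda^*<1$ and $\mu[0,\lambda^*]=\omega_s$. Let $\phi_\delta$ be continuous with values in $[0,1]$, equal to one up to $\lambda^*+\delta$ and to zero beyond $\lambda^*+2\delta$.

Eventually $\Lambda_S\le\lambda^*+\delta$, so $P_S\preceq\phi_\delta(H_S)$. On the other hand, $\operatorname{rank}P_S\ge\max(\omega m_S,m_S-p)$. As $\int\phi_\delta\,d\mu\to\omega_s$ when $\delta\to0$, the rank has the stated limit. Then $\tau(\Omega_SH)\to s\,\omega_s^{-1}\int_0^{\omega_s}Q=s\ell(s)$, where both sides vanish if $\omega_s>\omega$. This proves (a).

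The same comparison shows that $\tau[(\phi_\delta(H_S)-P_S)^2]\le\tau[\phi_\delta(H_S)-P_S]$ is small. Approximate $\phi_\delta/\omega_s$ uniformly by a polynomial. Replacing $J_S$ by $I_S$ is then a perturbation of bounded rank and norm. This proves (b).

For (c), let $S$ be the maximizing set, and pass to a subsequence with $|S|/n\to s$. If $s=0$, the sum is at most $2|S|/n\to0$. Otherwise let $T$ be diagonal and supported on $S$, with entries the signs of $(\Omega_S)_{ii}-1$ centered over $S$. The quantity in (c) equals $\tau(T\Omega_S)+O(1/n)$. We have $\tau(T)=\tau(T\tilde I_S)=0$, and $\tau(TA)\to0$ for every other word $A$ by Lemma B.3. Conclude with (b). ∎

Let $\mathcal H$ be the linear span of the functions $1$, $x$ and $e^{j^2\varpi^2t/2}\sin(j\varpi x)$, $j\ge1$. Every $f\in\mathcal H$ satisfies
$$\partial_tf=-\tfrac12\partial_x^2f,\qquad\partial_x^2f(t,0)=\partial_x^2f(t,1)=0.\tag{B.3}$$
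Thus $f(t,B_t)$ is a martingale, and $\int f(t,\cdot)d\nu_t=f(0,\pi)$. For each $t$, the functions $f(t,\cdot)$ are dense in $C[0,1]$ by Fejér's theorem. Let $\mathcal G$ be the algebra of functions on $[0,1]$ that are uniformly continuous on $(0,1)$. It contains $\mathbb 1_{(0,1)}$.

Take $f_1,\dots,f_j\in\mathcal H$ and an $\mathcal F_0$-measurable $y$ with $\|y\|_n\le C$. At step $k$, let $G_a$, $\dot G_a$ and $\ddot G_a$ be the diagonal matrices of $f_a$, $\partial_xf_a$ and $\partial_x^2f_a$ evaluated at $(k\gamma^2,x_i(k))$. Define
$$w_0=y,\qquad w_a=\tilde HG_aw_{a-1},\qquad u_a=\dot G_aw_{a-1},\qquad U(k)=G_jw_{j-1},$$
$$K_a=G_j\tilde H\cdots G_{a+1}\tilde H,\qquad N_{ab}=\tilde HG_{b-1}\tilde H\cdots G_{a+1}\tilde H\quad(a<b),$$
with $K_j=I$ and $N_{a,a+1}=\tilde H$.

**Lemma B.5 (Expansion).** *For fixed $t$, $\mathbb E\big\|U(k_t)-U(0)-M-\gamma^2\sum_{k<k_t}d_k\big\|_n^2\to0$, where*
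$$M=\sum_{k<k_t}\sum_aK_a\operatorname{diag}(u_a)\Delta_k,$$
$$d_k=\frac12\sum_aK_a\ddot G_a(\Omega_k\circ I-I_{S_k})w_{a-1}+\sum_{a<b}K_b\dot G_b(\Omega_k\circ N_{ab})u_a.$$

*Proof.* By Taylor's formula and (B.3), the increment of $G_a$ is
$$\dot G_a\operatorname{diag}(\Delta_k)+\tfrac12\ddot G_a\big(\operatorname{diag}(\Delta_k)^2-\gamma^2I_{S_k}\big),$$
up to an error of norm at most $C(\gamma^3+\|\Delta_k\|_\infty^3)$. Multiply out the product defining $U$. The first-order terms give $M$. By Lemma B.1(a), the terms of order three or more add up to $O(\gamma\ln^{3/2}n)$ in $L^2$.

The second-order terms are $\gamma^2d_k$ with $\gamma^2\Omega_k$ replaced by $\Delta_k\Delta_k'$. Their norm is at most $C(\gamma^2+\|\Delta_k\|_\infty^2)$. Replacing them by their conditional means changes the sum by a martingale of mean square $O(\gamma^2\ln^2n)$. By (B.1), these means differ from $\gamma^2d_k$ by at most $C\gamma^2\|R_k\|$. The sum of these errors is bounded, and it vanishes by Lemma B.1(b). ∎

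**Lemma B.6 (Diffusion limit).** *For $t>0$ and $g\in\mathcal G$, $n^{-1}\sum_ig(x_i(k_t))\xrightarrow{P}\int g\,d\nu_t$. The set $S_{k_t}$ is $s(t)$-representative.*

*Proof.* Apply Lemma B.5 with $j=1$ and $y=\mathbf 1$. The drift vanishes by Lemma B.4(c). So for $f\in\mathcal H$,
$$\|f(t,x(k_t))-f(0,\pi)\mathbf 1-M\|_n\xrightarrow{P}0,\qquad\mathbb P(|\langle z,M\rangle|>\eta\mid\mathcal F_0)\le2e^{-\eta^2n/C}.\tag{B.4}$$
The second bound holds for $\mathcal F_0$-measurable $z\in[0,1]^n$, by Lemma B.1(a). Taking $z=\mathbf 1$ shows that the empirical law of $x(k_t)$ tends weakly to $\nu_t$ in probability. In particular $|S_{k_t}|/n\ge s(t)-o_p(1)$.

By Lemma B.1,
$$\mathbb E\langle x(k_t),\mathbf 1-x(k_t)\rangle=\pi(1-\pi)-\int_0^t\frac{\mathbb E|S_{k_u}|}n\,du+o(1).$$
The left side tends to $\mathbb E[B_t(1-B_t)]=\pi(1-\pi)-\int_0^ts(u)du$. The integrands are monotone and $s$ is continuous, so $\mathbb E|S_{k_t}|/n\to s(t)$. With the lower bound, this gives $|S_{k_t}|/n\xrightarrow{P}s(t)$.

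The empirical masses at $0$ and $1$ are each asymptotically at most those of $\nu_t$, and their sum converges. Both therefore converge, which proves the first claim.

For the second, choose $f$ with $\int|\mathbb 1_{(0,1)}-f(t,\cdot)|d\nu_t<\eta/4$. By the first claim and (B.4), uniformly in $U$,
$$n^{-1}\big||S_{k_t}\cap U|-s(t)|U|\big|\le\eta/2+|\langle\mathbf 1_U,M\rangle|+o_p(1).$$
A union bound in (B.4) concludes. ∎

Call a sequence of random vectors $u$ with $\|u\|_n\le C$ *spread* if $\lim_{L\to\infty}\limsup_n\mathbb E\|u-u^L\|_n^2=0$. Equivalently, $u$ can be approximated in this sense by vectors with bounded entries. Admissible vectors are spread.

**Lemma B.7 (Freeness along a vector).** *Let $y$ be admissible and $t>0$. Let $g_1,\dots,g_j\in\mathcal G$ have mean zero under $\nu_t$. Put $G_a=\operatorname{diag}(g_a(x(k_t)))$ and*
$$U=G_j\tilde HG_{j-1}\cdots\tilde HG_1y.$$
*Then $\tilde HU$ is spread, and $\langle z,U\rangle\xrightarrow{P}0$ for every $\mathcal F_0$-measurable $z$ with $\|z\|_n\le C$.*

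*Proof.* We use induction on $j$. Assume the lemma for all shorter products and all times, which is an empty assumption when $j=1$. Then the vectors $w_0=y$ and $w_a=\tilde HG_aw_{a-1}$, $a<j$, are spread.

*First step: smoothing.* Approximate each $g_a$ in $L^2(\nu_t)$ by functions $f_a(t,\cdot)$, where $f_a\in\mathcal H$ and $f_a(0,\pi)=0$. The sup norms of the $f_a(t,\cdot)$ can be kept bounded. Replace the factors one at a time, from left to right. By Lemma B.6, replacing factor $a$ changes $U$ by at most
$$CL\,\|g_a-f_a(t,\cdot)\|_{L^2(\nu_t)}+C\|w_{a-1}-w_{a-1}^L\|_n+o_p(1).$$
This can be made arbitrarily small, so we may assume $g_a=f_a(t,\cdot)$. Lemma B.5 now applies with $U(0)=0$. Moreover $f_a(t',\cdot)$ has mean zero under $\nu_{t'}$ for every $t'$.

*Second step: the drift vanishes.* Fix $t'\in(0,t]$, and put $k=k_{t'}$, $S=S_k$ and $s=s(t')$. We show that $\|d_k\|_n\xrightarrow{P}0$. By induction the vectors $w_{a-1}$ are spread, and hence so are the $u_a$. The first sum in $d_k$ therefore vanishes by Lemma B.4(c).

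For the second sum, fix $a<b$ and write $u=u_a$ and $N=N_{ab}$. We claim that
$$\langle g(x(k)),u\rangle\xrightarrow{P}0\quad\text{for every }g\in\mathcal G.\tag{$*$}$$
Write $g\,\partial_xf_a(t',\cdot)=c+g^\circ$, with $g^\circ$ centered under $\nu_{t'}$. The inner product equals
$$c\langle\mathbf 1,w_{a-1}\rangle+\langle\mathbf 1,\operatorname{diag}(g^\circ(x(k)))w_{a-1}\rangle.$$
The second term vanishes by the induction hypothesis at length $a<j$. The first is zero if $a=1$. If $a>1$, it vanishes by the hypothesis at length $a-1$, with $z=\tilde H\mathbf 1$. This proves $(*)$.

By (B.1), the vector $\psi=(\Omega_S\circ N)u$ is spread. It therefore suffices to show that $n^{-1}\sum_i|\psi_i|\xrightarrow{P}0$. With $T$ the diagonal matrix of signs of $\psi$,
$$n^{-1}\sum_i|\psi_i|=\tau\big(T\,\Omega_S\operatorname{diag}(u)N'\big).$$
By (B.1), replacing $\Omega_S$ by the polynomial of Lemma B.4(b) changes this by at most $C\|u-u^L\|_n+CL\sqrt\eta+o_p(1)$. Choose $L$ large and then $\eta$ small. We are left with showing that $\tau(TA\operatorname{diag}(u)N')\xrightarrow{P}0$ when $A$ is $I$ or a fixed word. For a new level $L$, replacing $u$ by $u^L$ costs at most $C\|u-u^L\|_n$.

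If $A$ is diagonal, take $T_1=TA\operatorname{diag}(u^L)$ in Lemma B.3, after rescaling. The other diagonal factors are $G_{a+1},\dots,G_{b-1}$, whose normalized traces vanish by Lemma B.6. So the trace is $o_p(1)$.

Otherwise $A=F_0\tilde H\tilde I_S\cdots\tilde I_S\tilde HF_1$, with $F_0,F_1\in\{I,\tilde I_S\}$ and at least one factor $\tilde H$. Take $T_1=TF_0$. The only diagonal factor not yet accounted for is $F_1\operatorname{diag}(u^L)$. By $(*)$, its normalized trace is at most $\|u-u^L\|_n+o_p(1)$ in absolute value. Apply Lemma B.3 with this factor divided by $L$, and multiply back. The trace is at most $C\|u-u^L\|_n+o_p(1)$, with $C$ free of $L$. Let $L\to\infty$.

*Third step: the martingale.* We now have $\mathbb E\|U-M\|_n^2\to0$. Let $M^L$ be $M$ with each $u_a$ replaced by $u_a^L$. Then
$$\mathbb E\|M-M^L\|_n^2\le C\gamma^2\sum_{k<k_t}\sum_a\mathbb E\|u_a-u_a^L\|_n^2.$$
By Fatou's lemma and dominated convergence, this vanishes as $n\to\infty$ and then $L\to\infty$.

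By Lemma B.1(a), given $\mathcal F_0$, the variable $z'M^L$ is sub-Gaussian with variance proxy $CL^2\|z\|^2$. Hence $\langle z,M^L\rangle\xrightarrow{P}0$. Taking for $z$ the rows of $\tilde H$ shows that the entries of $\tilde HM^L$ have bounded fourth moments. Thus $\tilde HU$ is spread. ∎

**Lemma B.8 (Conditional variance).** *Let $y$ and $Hy$ be admissible. Define*
$$v_y(s)=s\Big[\frac{\ell(s)}\kappa\|Hy\|_n^2+\frac{1-\ell(s)}{1-\kappa}\|y-Hy\|_n^2\Big],\tag{B.5}$$
*omitting the first term if $\kappa=0$. If $t>0$ and $s(t)\ne\kappa/(1-\omega)$, then $\langle y,\Omega_{k_t}y\rangle-v_y(s(t))\xrightarrow{P}0$.*

*Proof.* Write $S=S_{k_t}$, $s=s(t)$ and $\mu=\mu_{\kappa,s}$. If $\kappa=0$, then $\Omega_SH=0$ with probability tending to one. In that case replace $y$ by $y-Hy$, and omit all terms in $Hy$ below.

Fix $j\ge0$ and expand
$$I_S(HI_S)^j=c_1H+c_2(I-H)+A,$$
where $A$ is a combination of words containing $\tilde I_S$. The matrix $AH$ is also a combination of words, so $\tau(A)$ and $\tau(AH)$ vanish. Taking traces against $H$ and $I-H$ identifies the coefficients:
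$$c_1\kappa=s\int\lambda^{j+1}d\mu,\qquad c_2(1-\kappa)=s\int\lambda^j(1-\lambda)\,d\mu.$$

Lemma B.7, applied to $y$ and to $\tilde Hy$, gives $\langle y,Ay\rangle\xrightarrow{P}0$ and $\langle\mathbf 1,Ay\rangle\xrightarrow{P}0$. In particular $\langle\mathbf 1,I_S(HI_S)^jy\rangle\xrightarrow{P}0$ for every $j$. Since $J_S=I_S-\mathbf 1_S\mathbf 1_S'/|S|$, it follows that
$$\langle y,J_S(HJ_S)^jy\rangle=c_1\|Hy\|_n^2+c_2\|y-Hy\|_n^2+o_p(1).$$

Take an orthonormal eigenbasis of $H_S$. Let $\chi_n$ put mass $(\varphi'y)^2/n$ at the eigenvalue of each basis vector $\varphi$. We have shown that each moment of $\chi_n$ is within $o_p(1)$ of that of
$$\chi(d\lambda)=s\Big[\frac\lambda\kappa\|Hy\|_n^2+\frac{1-\lambda}{1-\kappa}\|y-Hy\|_n^2\Big]\mu(d\lambda).$$
Both measures live on $[0,1]$, and $\chi\le C\mu$. So $\chi_n[0,\lambda]-\chi[0,\lambda]\xrightarrow{P}0$ for each $\lambda\in(0,1)$. By Lemma B.4(a), $\langle y,\Omega_Sy\rangle=\chi_n[0,\Lambda_S]/\omega_s+o_p(1)$.

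If $s<\kappa/(1-\omega)$, then $\mu\{0\}<\omega<\mu[0,1)$. Hence $\Lambda_S\xrightarrow{P}Q(\omega)\in(0,1)$, and $\chi[0,Q(\omega)]/\omega=v_y(s)$.

If $s>\kappa/(1-\omega)$, then $\Lambda_S=0$ with probability tending to one, and $\chi\{0\}/\omega_s=v_y(s)$. We must exclude small positive eigenvalues. Suppose $H_S\varphi=\lambda\varphi$ with $\lambda>0$. Then $\lambda=\|J_SH\varphi\|^2/\|H\varphi\|^2$. Write $J_SH\varphi=I_S(H\varphi-c\mathbf 1)=I_S\mathbf Zb$, with $\mathbf Zb=H\varphi-c\mathbf 1$. Since $H\varphi\perp\mathbf 1$, we have $\|\mathbf Zb\|\ge\|H\varphi\|$. Therefore
$$\lambda\ge\lambda_{\min}(\mathbf Z'I_S\mathbf Z)/\|\mathbf Z\|^2,$$
which is bounded away from zero in probability by Lemmas B.2 and B.6. Hence $\chi_n\{0\}-\chi\{0\}\xrightarrow{P}0$. ∎

**Lemma B.9 (Residuals).** *If the pairs $(Z_i,e_i)$ are i.i.d. with $\mathbb E[Ze]=0$ and $\mathbb Ee^4\le C$, then $n^{-1}\sum_i(e-He)_i^4=O_p(1)$ and $\|e-He\|_n^2=(1-\kappa)\mathbb Ee^2+o_p(1)$.*

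*Proof.* Let $\hat b_{-i}$ and $\hat b_{-ij}$ be the least-squares coefficients of $e$ on $Z$ with one or two units left out. Recall that
$$(e-He)_i=(1-H_{ii})(e_i-Z_i'\hat b_{-i}).$$
By Lemma B.2, all these coefficients lie in a fixed large ball with probability as close to one as we wish. Let $\bar b$ denote their projections on that ball. Since $\bar b_{-i}$ is independent of unit $i$, we have $\mathbb E(e_i-Z_i'\bar b_{-i})^4\le C$. This proves the first claim.

Lemma B.3 with $j=1$ gives $n^{-1}\sum_i(H_{ii}-\kappa)^2\xrightarrow{P}0$. Since $\|e-He\|_n^2=\langle e,e-He\rangle$, it remains to show that the average of $a_i=e_iZ_i'\bar b_{-i}$ vanishes. These variables have bounded second moments, so by exchangeability we need only $\mathbb E[a_1a_2]\to0$.

With $M=\sum_{i\ne1}Z_iZ_i'$, we have $\hat b_{-1}-\hat b_{-12}=M^{-1}Z_2(e_2-Z_2'\hat b_{-12})$. The last factor is $O_p(1)$, and $\|M^{-1}Z_2\|^2\le1/\lambda_{\min}(M)=O_p(1/n)$. Hence $\mathbb E\|\bar b_{-1}-\bar b_{-12}\|^2\to0$. We may therefore use $\bar b_{-12}$ in both $a_1$ and $a_2$, with an error that vanishes in $L^2$. Given the other units, the two modified variables are independent and centered. ∎

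**Lemma B.10 (Examples).** *Assumption 2 holds in cases (a), (b) and (c) of Section 2.1.*

*Proof.* (a) The expectation in (ii) is at most $2p$, and the whole sphere has a $\delta$-net of size $(3/\delta)^q=e^{o(n)}$.

(b) The conditions are invariant under rotations of $\xi$, so we may take its entries independent. Expanding moments gives the fourth-moment bound and $\mathbb V(\xi'B\xi)\le Cp$. For an $n\times p$ matrix with independent centered entries and bounded fourth moments, Latała (2005) bounds the expected norm by $C(\sqrt n+\sqrt p)$. This proves (i) and (ii).

For (iii), let $b^-$ be $b$ without its intercept and its $\lceil\sqrt n\rceil$ largest other entries, so that $\|b^-\|_\infty\le n^{-1/4}$. If $\|b^-\|\ge\delta/4$, the Berry–Esseen theorem, conditional on the removed variables, gives
$$\mathbb P(|b'Z|\le\eta)\le4(\eta+Cn^{-1/4})/\delta\le8\eta/\delta$$
for large $n$. Otherwise $b$ is within $\delta/2$ of a unit vector with at most $\sqrt n+2$ nonzero entries. Such vectors have a $(\delta/2)$-net of size $e^{o(n)}$.

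(c) Expectations of nonnegative functions are within constant factors of their values under the uniform law. So the eigenvalues of $\mathbb V(X)$ are bounded above and below, $\mathbb EX$ is at bounded distance from the center of the cube, and $\xi$ is uniformly sub-Gaussian. A matrix with independent isotropic sub-Gaussian rows has norm $O_p(\sqrt n+\sqrt p)$ (Vershynin, 2018, Theorem 4.6.1), which gives (i). The same comparison gives $\mathbb V(\xi'B\xi)\le Cp$, hence (ii).

Under the uniform law, linear forms are log-concave, so their density is at most a constant divided by their standard deviation. It follows that $\mathbb P(|b'Z|\le\eta)\le C\eta/\delta$ unless $b$ is within $\delta$ of $\pm(1,0,\dots,0)'$. This gives (iii). ∎
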